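\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{Entanglement capacity of fermionic Gaussian states\\ from two linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Huang and Wei for the average entanglement capacity of random fermionic Gaussian states. It covers their full range: all subsystem dimensions $m\le n$, with either an unconstrained particle number or a fixed particle number $p$ with $m\le p\le n$. Integration by parts gives two linear equations between the average capacity and a logarithmic moment of squared Jacobi polynomials. Solving them settles the constrained case, and an alternating sum of the first equation settles the unconstrained case. No nested summation has to be simplified. The limiting capacity per mode for fixed $n-m$ follows.
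\end{abstract}

\noindent\textit{Keywords}: quantum entanglement, entanglement capacity, fermionic Gaussian states, random matrix theory, orthogonal polynomials

\section{Introduction}

Since the work of Page~\cite{Page}, exact averages over random states have served as benchmarks for bipartite entanglement. The von Neumann entropy is the mean of the modular Hamiltonian, and the entanglement capacity~\cite{YQ} is its variance. The average capacity is known for the Hilbert--Schmidt and Bures--Hall ensembles~\cite{Okuyama,Wei}. For fermionic Gaussian states, special subsystem dimensions were treated in~\cite{BNP,HW22}. Huang and Wei~\cite{HW} then found the general formulas, with and without a particle number constraint. Their proof, the only one we know of, expands the relevant integrals into nested sums of gamma and polygamma functions. It reduces these sums by means of four transformation lemmas from~\cite{HWfluct}, a list of fourteen summation identities, and tables of 55 intermediate coefficients.

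Methods that avoid nested sums have since been developed for other ensembles. They use cumulant structures~\cite{HW25}, recurrences for spectral moments~\cite{WHW}, or difference equations in the matrix dimension~\cite{HWWF}. The last of these is closest in spirit to the present paper. It obtains average entropies over the Hilbert--Schmidt, Bures--Hall and Muttalib--Borodin ensembles from Toda equations, and names the capacity among its future targets.

In this work we reprove the results of~\cite{HW}. Each mode contributes $(1-x^2)L^2/4$ to the capacity, where $L=\ln\frac{1+x}{1-x}$. The hardest sums in~\cite{HW} arise from splitting $L$ into two logarithms. We keep $L$ whole and use $(1-x^2)L'=2$, so that integration by parts lowers its power. This produces two linear equations, which serve for both ensembles. The technique of differentiating the one-point density and integrating by parts is due to Haagerup and Thorbj{\o}rnsen~\cite{HT} for the Hermite and Laguerre weights, and was extended to Jacobi weights by Ledoux~\cite{Ledoux}; see also~\cite{CMOS}. Our contribution is its application to the capacity and the resulting reduction of one ensemble to the other. Apart from textbook facts on Jacobi polynomials and one-point densities, everything used is proved below.

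Section~\ref{sec:form} describes the ensembles and states the results, and section~\ref{sec:comp} proves them. The appendix derives three elementary identities for the finite sum that appears in the statements.

\section{Problem formulation and main results}\label{sec:form}

\subsection{Problem formulation}

Split a system of fermionic modes into subsystems of $m$ and $n$ modes, with $1\le m\le n$. For a pure Gaussian state, the covariance matrix of the smaller subsystem has spectral parameters $x_1,\dots,x_m$, and the entanglement capacity is~\cite{BNP,HW}
\begin{equation}
C=\sum_{i=1}^m u(x_i),\qquad u(x)=\frac{1-x^2}{4}\ln^2\frac{1+x}{1-x}.
\end{equation}
As in~\cite{HW}, the averages are taken over the following two densities.

\paragraph{With particle number constraint.} For a fixed particle number $p$ with $m\le p\le n$, put $a=n-p$ and $b=p-m$. The joint density is proportional to~\cite{BP}
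\begin{equation}\label{fixed}
\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^m(1-x_i)^a(1+x_i)^b,\qquad x_i\in[-1,1].
\end{equation}

\paragraph{Without particle number constraint.} Put $a=n-m$. The joint density is proportional to~\cite{BHK}
\begin{equation}\label{free}
\prod_{i<j}(x_i^2-x_j^2)^2\prod_{i=1}^m(1-x_i^2)^a,\qquad x_i\in[0,1].
\end{equation}

\subsection{Main results}

Let $\psi_0$ and $\psi_1$ be the digamma and trigamma functions, and let $H_k=\psi_0(k+1)-\psi_0(1)$ be the harmonic numbers. For nonnegative integers $a,b,c,d,m$ define
\begin{gather}
\Phi_{c,d}=\frac{c!}{(c+d)!}\sum_{k=1}^c\frac{(c+d-k)!}{(c-k)!}\frac1{k^2},\qquad
V_{c,d}=2\Phi_{c,d}+\psi_1(c+d+1),\\
T_m(a,b)=V_{a+m,b}+V_{m,a}+\left(H_{a+b+m}-H_{a+m}\right)^2-\psi_1(1),\label{T}
\end{gather}
where an empty sum is zero. The next three statements are propositions 1 and 2 and corollary 1 of~\cite{HW}.

\begin{proposition}\label{prop1}
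Let $1\le m\le p\le n$ and $N=m+n$. The average capacity over the density~\eqref{fixed} is
\begin{equation}\label{res1}
\E[C]=F(a,b)+F(b,a),
\end{equation}
where
\[
F(a,b)=\alpha_0T_m(a,b)+\alpha_1\psi_0(a+m+1)+\alpha_2\psi_0(a+1)+\alpha_3
\]
and
\begin{align*}
\alpha_0&=\frac{m(a+m)(b+m)(a+b+m)}{(N-1)N(N+1)},&
\alpha_1&=\frac{(a+b)(a+m-1)(a+m)}{N(N-1)},\\
\alpha_2&=-\frac{a\left((a+b)(a+2m-1)+2m(m-1)\right)}{N(N-1)},&
\alpha_3&=\frac{m(a+m-1)}{N(N-1)}-\frac m2 .
\end{align*}
\end{proposition}

\begin{proposition}\label{prop2}
Let $1\le m\le n$ and $\beta=(2m-1)(2n-1)/(4m+4n-2)$. The average capacity over the density~\eqref{free} is
\begin{align}
\E[C]={}&\beta\left(\Phi_{2m-1,a}+\Phi_{m+n-1,a}\right)+\frac14\left(\Phi_{m-1,n}+\Phi_{m-1,a}\right)+\left(\frac\beta2+\frac18\right)\psi_1(m+n)\nonumber\\
&+\frac18\psi_1(n)+\frac\beta2\left(\left(\psi_0(2n)-\psi_0(m+n)\right)^2+\psi_1(2n)-\psi_1(1)\right)\nonumber\\
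&+\frac18\left(\psi_0(n)-\psi_0(m+n)\right)^2+\frac a2\left(\psi_0(m+n)-\psi_0(a)\right)-m.\label{res2}
\end{align}
Here $a\psi_0(a)$ stands for $a\psi_0(a+1)-1$, which equals $-1$ when $a=0$.
\end{proposition}

\begin{corollary}\label{cor}
Let $m,n\to\infty$ with $n-m\ge0$ fixed, and with $m\le p\le n$ in the constrained case. For both ensembles,
\[
\frac{\E[C]}{m}\longrightarrow\frac{\pi^2}{8}-1 .
\]
\end{corollary}

\section{Computation of average capacity}\label{sec:comp}

Throughout this section, $\int$ means $\int_{-1}^1\dd x$, a prime is a derivative in $x$, and
\[
\sigma=1-x^2,\qquad L=\ln\frac{1+x}{1-x},\qquad\text{so that}\qquad u=\frac{\sigma L^2}{4},\qquad \sigma L'=2 .
\]

\subsection{Average capacity with particle number constraint}

We fix integers $a,b\ge0$ and let $m\geq1$ vary. The quantities
\[
p=m+b,\qquad q=m+a,\qquad n=m+a+b,\qquad N=m+n=p+q
\]
vary with it. We also write $N_k=2k+a+b$ and $\delta=(a^2-b^2)/N^2$.

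\subsubsection{Correlation functions and integral calculations}

We first recall the classical facts that we need~\cite[chapters 3 and 4]{Szego}, \cite[sections 18.2, 18.3 and 18.9]{DLMF}. The Jacobi polynomial $J_k=J_k^{(a,b)}$ has leading coefficient $2^{-k}\binom{2k+a+b}{k}$. The functions $\phi_k=\sqrt{w/h_k}\,J_k$ are orthonormal on $[-1,1]$, where
\begin{equation}\label{norm}
w=\left(\frac{1-x}2\right)^{a}\left(\frac{1+x}2\right)^{b},\qquad
h_k=\frac{2\,\Gamma(k+a+1)\Gamma(k+b+1)}{(N_k+1)\,k!\,\Gamma(k+a+b+1)}.
\end{equation}
They obey the three-term recurrence
\begin{equation}\label{three}
x\phi_k=r_{k+1}\phi_{k+1}+(b-a)(\theta_{k+1}-\theta_k)\phi_k+r_k\phi_{k-1},
\end{equation}
where $r_0=\theta_0=0$ and, for $k\ge1$,
\[
\theta_k=\frac{k}{N_k},\qquad r_k=\frac{2}{N_k}\sqrt{\frac{k(k+a)(k+b)(k+a+b)}{N_k^2-1}} .
\]
In particular $r_m^2=4\alpha_0/N$. The Christoffel--Darboux formula reads
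\begin{equation}\label{CD}
K_m:=\sum_{k=0}^{m-1}\phi_k^2=r_m\left(\phi_m'\phi_{m-1}-\phi_m\phi_{m-1}'\right).
\end{equation}
The differentiation formulas~\cite[18.9.17 and 18.9.18]{DLMF} are
\[
N\sigma J_m'=m(a-b-Nx)J_m+2pqJ_{m-1},\qquad
N\sigma J_{m-1}'=n(a-b+Nx)J_{m-1}-2mnJ_m .
\]
Since $\sigma w'/w=b-a-(a+b)x$ and $h_m/h_{m-1}=(N-1)pq/((N+1)mn)$, they take the form
\begin{equation}\label{ladder}
\sigma\phi_m'=-\tfrac12W\phi_m+(N+1)r_m\phi_{m-1},\qquad
\sigma\phi_{m-1}'=\tfrac12W\phi_{m-1}-(N-1)r_m\phi_m,
\end{equation}
with $W=N(x+\delta)$.

The density~\eqref{fixed} is proportional to $\det(\phi_{j-1}(x_i))^2$, so its one-point correlation function is $K_m$~\cite[chapter 5]{Forrester}. The average capacity is therefore the first of the four integrals
\[
E_m=\int uK_m,\qquad S_m=\int L^2\phi_m^2,\qquad X_m=\int LK_m,\qquad Y_m=\int xLK_m .
\]
The whole proof rests on the following relations among them.

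\begin{lemma}\label{lem:two}
For $m\ge1$,
\begin{align}
\frac{\alpha_0}{N}\big((N+1)S_{m-1}+(N-1)S_m\big)&=2E_m+Y_m+\delta X_m,\label{plus}\\
\frac{\alpha_0}{N}\big((N+1)S_{m-1}-(N-1)S_m\big)&=\frac2N\left(E_m+Y_m-m\right).\label{minus}
\end{align}
\end{lemma}

\begin{proof}
Put
\[
R=\sigma K_m,\qquad P=r_m\phi_m\phi_{m-1},\qquad A=(N+1)r_m^2\phi_{m-1}^2,\qquad B=(N-1)r_m^2\phi_m^2 .
\]
Equations~\eqref{CD} and~\eqref{ladder} give
\[
R=A+B-WP,\qquad \sigma P'=A-B,\qquad \sigma(A+B)'=W(A-B).
\]
The last two relations say that $(A+B)'=WP'$. Differentiating the first one then gives
\begin{equation}\label{Rprime}
R'=-NP .
\end{equation}
Eliminating $P$, we obtain
\begin{equation}\label{AB}
A+B=R-(x+\delta)R',\qquad A-B=-\frac{\sigma R''}{N}.
\end{equation}
Multiply both equations by $L^2/4$ and integrate. Their left sides become those of~\eqref{plus} and~\eqref{minus}. On the right we integrate by parts. There are no boundary terms, because $R$ is a polynomial divisible by $\sigma$ and $\sigma L^2\to0$ at $x=\pm1$. Using $(L^2/4)'=L/\sigma$, we find
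\[
\int\frac{L^2}4\big(R-(x+\delta)R'\big)=2\int\frac{L^2}{4}R+\int(x+\delta)L\frac R\sigma=2E_m+Y_m+\delta X_m .
\]
Using $\sigma u''=2-2xL-2u$ and $\int K_m=m$, we find
\[
-\frac1N\int uR''=-\frac1N\int\sigma u''K_m=\frac2N\left(E_m+Y_m-m\right).\qedhere
\]
\end{proof}

The integrals $X_m$ and $Y_m$ contain only the first power of $L$ and are elementary. Write
\[
\tau_k=H_{k+b}-H_{k+a},\qquad \eta_a=H_q-H_a,\qquad \eta_b=H_p-H_b .
\]

\begin{lemma}\label{lem:XY}
We have $S_0=\psi_1(a+1)+\psi_1(b+1)+(H_a-H_b)^2$ and, for $m\ge1$,
\begin{equation}\label{XY}
X_m=m\tau_m-a\eta_a+b\eta_b,\qquad
Y_m=2m-a\eta_a-b\eta_b-\frac mN\big(2+(a-b)\tau_m\big).
\end{equation}
\end{lemma}

\begin{proof}
We use the standard device of differentiating in the parameters. Replacing $(a,b)$ by $(a-\epsilon,b+\epsilon)$ multiplies $w$ by $e^{\epsilon L}$. It leaves the leading coefficient of $J_k$ unchanged, so $\partial_\epsilon J_k$ has degree less than $k$ and is orthogonal to $J_k$. Differentiating $h_k=\int wJ_k^2$ at $\epsilon=0$ and using~\eqref{norm}, we get
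\[
\int L\phi_k^2=\partial_\epsilon\ln h_k=\tau_k .
\]
Since $J_0=1$, we also get $S_0=\partial_\epsilon^2h_0/h_0=\partial_\epsilon^2\ln h_0+\tau_0^2$, which is the stated value.

Summation by parts gives
\[
X_m=m\tau_m-\sum_{k=1}^mk(\tau_k-\tau_{k-1})=m\tau_m-\sum_{k=1}^m\left(\frac{a}{k+a}-\frac{b}{k+b}\right),
\]
which is the first formula in~\eqref{XY}.

By~\eqref{Rprime}, $\int LP=N^{-1}\int L'R=2m/N$. This holds for every $m$, so $r_k\int L\phi_k\phi_{k-1}=2\theta_k$, and~\eqref{three} yields
\[
\int xL\phi_k^2=2\theta_{k+1}+2\theta_k+(b-a)(\theta_{k+1}-\theta_k)\tau_k .
\]
Sum over $0\le k<m$, treating the last term by parts with $\tau_k-\tau_{k-1}=\frac{a-b}{(k+a)(k+b)}$. The result is
\[
Y_m=-\theta_m\big(2+(a-b)\tau_m\big)+\sum_{k=1}^m\theta_k\left(4+\frac{(a-b)^2}{(k+a)(k+b)}\right).
\]
As $4(k+a)(k+b)+(a-b)^2=N_k^2$, the summand equals $\frac k{k+a}+\frac k{k+b}$. Its sum is $2m-a\eta_a-b\eta_b$.
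\end{proof}

\subsubsection{Solution of the linear equations}

Subtracting $N$ times~\eqref{minus} from~\eqref{plus} eliminates $E_m$, while subtracting~\eqref{minus} from~\eqref{plus} eliminates $S_{m-1}$:
\begin{align*}
mnpq\,(S_m-S_{m-1})&=N^2(2m-Y_m)+(a^2-b^2)X_m,\\
2N(N-1)(\alpha_0S_m-E_m)&=N(N-2)Y_m+(a^2-b^2)X_m+2mN .
\end{align*}
Insert~\eqref{XY}, and use $N^2+a^2-b^2=2(nq+mp)$ and $N^2-a^2+b^2=2(np+mq)$. The two equations become
\begin{equation}\label{dS}
\frac{S_m-S_{m-1}}2=\left(\frac1{mq}+\frac1{np}\right)a\eta_a+\left(\frac1{mp}+\frac1{nq}\right)b\eta_b+\frac{(a-b)\tau_m}{pq}+\frac{N}{npq}
\end{equation}
and
\begin{align}
N(N-1)(E_m-\alpha_0S_m+m)={}&(nq+mp-N)\,a\eta_a+(np+mq-N)\,b\eta_b\nonumber\\
&+m(m-1)(a-b)\tau_m+m(N-2).\label{E}
\end{align}
The first determines $S_m$, and the second then gives $E_m$.

\begin{lemma}\label{lem:S}
For $m\ge0$, we have $S_m=T_m(a,b)+T_m(b,a)$.
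\end{lemma}

\begin{proof}
Since $V_{0,a}=\psi_1(a+1)$, the reflection identity~\eqref{refl} in the appendix gives
\[
T_0(a,b)+T_0(b,a)=\psi_1(a+1)+\psi_1(b+1)+\big((H_{a+b}-H_a)-(H_{a+b}-H_b)\big)^2=S_0 .
\]
Now let $m\ge1$. By~\eqref{Vc}, when $m-1$ is raised to $m$, the first three terms of~\eqref{T} change by
\begin{gather*}
2\left(\frac1q-\frac1n\right)(H_n-H_b)+\frac1{n^2},\qquad
2\left(\frac1m-\frac1q\right)\eta_a+\frac1{q^2},\\
-2\left(\frac1q-\frac1n\right)(H_n-H_q)-\left(\frac1q-\frac1n\right)^2,
\end{gather*}
respectively. As $H_q-H_b=\eta_b-\tau_m$, their sum gives
\[
\frac{T_m(a,b)-T_{m-1}(a,b)}{2}=\frac{a\eta_a}{mq}+\frac{b(\eta_b-\tau_m)+1}{nq}.
\]
Exchanging $a$ and $b$ exchanges $p$ and $q$ and reverses the sign of $\tau_m$. Add the exchanged equation and use $aq-bp=(a-b)n$. The result is the right side of~\eqref{dS}, so the lemma follows by induction.
\end{proof}

It remains to read off the coefficients in~\eqref{E}. Its right side combines a rational term with $H_a,H_b,H_p,H_q$. The harmonic numbers occur only through differences, so each $H_j$ may be replaced by $\psi_0(j+1)$. Because
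\[
nq+mp-N=(a+b)(a+2m-1)+2m(m-1),
\]
the coefficient of $H_a$ is $N(N-1)\alpha_2$. The coefficient of $H_q$ is
\[
a(nq+mp-N)-m(m-1)(a-b)=(a+b)q(q-1)=N(N-1)\alpha_1 .
\]
Those of $H_b$ and $H_p$ follow by exchanging $a$ and $b$. Finally, the rational part of $E_m-\alpha_0S_m$ is $\frac{m(N-2)}{N(N-1)}-m$, which is the sum of $\alpha_3$ and its exchanged version. Together with lemma~\ref{lem:S}, this proves proposition~\ref{prop1}. \qed

\subsection{Average capacity without particle number constraint}

\subsubsection{Reduction to the constrained case}

Take $b=a$ in the preceding subsection. From here on $n=m+a$, and the symbols $E_k$, $S_k$, $Y_k$ refer to the parameters $(a,a)$, with $E_0=0$.

The functions $\phi_{2j}$ are even, and the $\sqrt2\,\phi_{2j}$ are orthonormal on $[0,1]$. The density~\eqref{free} is proportional to $\det(\phi_{2j-2}(x_i))^2$, so its one-point correlation function is $2\sum_{j<m}\phi_{2j}^2$. Since $u$ is even,
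\begin{equation}\label{alt}
\E[C]=\sum_{j=0}^{m-1}\int u\phi_{2j}^2=\sum_{j=0}^{m-1}(E_{2j+1}-E_{2j})=\sum_{k=1}^{2m-1}(-1)^{k-1}E_k .
\end{equation}
Put
\[
D_k=\sum_{j=1}^k\frac{j}{j+a}=k-a(H_{k+a}-H_a).
\]
For $b=a$ we have $\delta=0$, and~\eqref{XY} reduces to $Y_k=D_k+D_{k-1}$. Equation~\eqref{plus} at index $k$ therefore reads
\[
E_k=\frac{k(k+2a)}8\left(\frac{S_k}{2k+2a+1}+\frac{S_{k-1}}{2k+2a-1}\right)-\frac{D_k+D_{k-1}}2 .
\]
Since $k(k+2a)=(k-1)(k-1+2a)+(2k+2a-1)$, this is
\[
E_k=G_k+G_{k-1}+\frac{S_{k-1}}8,\qquad G_k=\frac{k(k+2a)}{8(2k+2a+1)}S_k-\frac{D_k}2,\qquad G_0=0 .
\]
In~\eqref{alt} the terms $G_k$ telescope to $G_{2m-1}$, which leaves
\begin{equation}\label{compact}
\E[C]=\frac\beta4S_{2m-1}+\frac18\sum_{k=0}^{2m-2}(-1)^kS_k+\frac a2\big(\psi_0(m+n)-\psi_0(a)\big)-m .
\end{equation}

\subsubsection{Evaluation of the alternating sum}

\begin{lemma}\label{lem:U}
For $m\ge1$ and $n=m+a$, the alternating sum in~\eqref{compact} equals
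\[
U_m=V_{m-1,a}+V_{m-1,n}+\left(H_{m+n-1}-H_{n-1}\right)^2 .
\]
\end{lemma}

\begin{proof}
We induct on $m$ with $a$ fixed. First,
\[
U_1=\psi_1(a+1)+\psi_1(a+2)+(a+1)^{-2}=2\psi_1(a+1)=S_0 .
\]
Put $s=m+n$ and $g=H_s-H_n$. By~\eqref{Vc} and~\eqref{Vd}, when $(m,n)$ is raised to $(m+1,n+1)$, the three terms of $U_m$ change by
\begin{gather*}
2\left(\frac1m-\frac1n\right)(H_n-H_a)+\frac1{n^2},\qquad
2\left(\frac1m-\frac1s\right)g+\frac1{s^2}-\frac{2g}{s+1}-\frac1{(s+1)^2},\\
\left(g+\frac1{s+1}\right)^2-\left(g+\frac1n-\frac1s\right)^2,
\end{gather*}
respectively. Hence
\[
U_{m+1}-U_m=\frac{2a}{mn}(H_s-H_a)+\frac2{ns}.
\]
This equals $S_{2m}-S_{2m-1}$, by~\eqref{dS} with $b=a$ and with $(m,n,p,q)$ replaced by $(2m,2n,s,s)$.
\end{proof}

Lemmas~\ref{lem:S} and~\ref{lem:U} turn~\eqref{compact} into
\begin{equation}\label{final}
\E[C]=\frac\beta2T_{2m-1}(a,a)+\frac18U_m+\frac a2\big(\psi_0(m+n)-\psi_0(a)\big)-m .
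\end{equation}
Written out, the two quantities here are
\begin{align*}
T_{2m-1}(a,a)={}&2\Phi_{m+n-1,a}+2\Phi_{2m-1,a}+\psi_1(2n)+\psi_1(m+n)\\
&+\big(\psi_0(2n)-\psi_0(m+n)\big)^2-\psi_1(1),\\
U_m={}&2\Phi_{m-1,a}+2\Phi_{m-1,n}+\psi_1(n)+\psi_1(m+n)+\big(\psi_0(m+n)-\psi_0(n)\big)^2 .
\end{align*}
Thus~\eqref{final} is~\eqref{res2}, and proposition~\ref{prop2} is proved. \qed

\subsection{Asymptotic capacity}

The coefficient of $1/k^2$ in $\Phi_{c,d}$ lies in $[0,1]$, and it tends to $1$ as $c\to\infty$ with $d$ and $k$ fixed. Therefore $0\le\Phi_{c,d}\le\psi_1(1)$, and dominated convergence gives $\Phi_{c,d}\to\psi_1(1)=\pi^2/6$ for fixed $d$. It follows that $T_m(a,b)\to\pi^2/2$ for fixed $a$ and $b$, and that $U_m$ is bounded.

In~\eqref{res1}, the pair $(a,b)$ takes only finitely many values once $n-m$ is fixed. For each of them, $\alpha_0/m\to1/8$ and $\alpha_3/m\to-1/2$, while $\alpha_1$ and $\alpha_2$ stay bounded. Hence $\E[C]/m\to2(\pi^2/16-1/2)=\pi^2/8-1$.

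In~\eqref{final}, we have $\beta/m\to1/2$, and the two middle terms are $O(\ln m)$. Again $\E[C]/m\to\pi^2/8-1$. This proves corollary~\ref{cor}. \qed

\section{Conclusion}

Both capacity formulas of Huang and Wei follow from integrating the two identities~\eqref{AB} against $L^2$. The argument also explains their shape. The terms multiplying $\alpha_0$ in~\eqref{res1} add up to the single moment $S_m$, and those multiplying $\beta$ in~\eqref{res2} add up to $S_{2m-1}/4$. We have not considered the variance of the capacity, which involves the two-point correlation function.

\appendix
\section{Summation identities}

\begin{lemma}
Let $c,d\ge0$ be integers and $s=c+d$. Then
\begin{align}
V_{c,d}-V_{c-1,d}&=2\left(\frac1c-\frac1s\right)(H_s-H_d)+\frac1{s^2}\qquad(c\ge1),\label{Vc}\\
V_{c,d}-V_{c,d-1}&=-\frac2s\left(H_{s-1}-H_{d-1}\right)-\frac1{s^2}\qquad(d\ge1),\label{Vd}\\
V_{c,d}+V_{d,c}&=2\psi_1(1)-2(H_s-H_c)(H_s-H_d).\label{refl}
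\end{align}
\end{lemma}

\begin{proof}
Put
\[
\rho_k(c,d)=\binom{s-k}{d}\Big/\binom{s}{d},\qquad \Phi^{(j)}_{c,d}=\sum_{k=1}^c\frac{\rho_k(c,d)}{k^j},
\]
so that $\Phi_{c,d}=\Phi^{(2)}_{c,d}$. For $d\ge1$ we have $\rho_k(c,d)=(1-k/s)\rho_k(c,d-1)$, and hence
\begin{equation}\label{lower}
\Phi^{(j)}_{c,d-1}-\Phi^{(j)}_{c,d}=\frac1s\,\Phi^{(j-1)}_{c,d-1}.
\end{equation}
Summing a column of Pascal's triangle gives $\Phi^{(0)}_{c,d-1}=\binom{s-1}{d}/\binom{s-1}{d-1}=c/d$. For $j=1$ the right side of~\eqref{lower} is thus $1/d-1/s$. Starting from $\Phi^{(1)}_{c,0}=H_c$, we obtain the known evaluation $\Phi^{(1)}_{c,d}=H_s-H_d$. The case $j=2$ now reads
\[
\Phi_{c,d-1}-\Phi_{c,d}=\frac{H_{s-1}-H_{d-1}}{s}.
\]
Together with $\psi_1(s+1)-\psi_1(s)=-1/s^2$, this is~\eqref{Vd}.

For $c,d\ge1$, Pascal's rule gives $s\rho_k(c,d)=c\rho_k(c-1,d)+d\rho_k(c,d-1)$. Therefore
\[
\Phi_{c,d}-\Phi_{c-1,d}=\frac dc\left(\Phi_{c,d-1}-\Phi_{c,d}\right)=\frac{d}{cs}(H_s-H_d)+\frac1{s^2}.
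\]
The outer two expressions also agree for $d=0$, where both equal $1/c^2$. This proves~\eqref{Vc}.

Identity~\eqref{refl} holds for $c=0$, because $\Phi_{d,0}=\psi_1(1)-\psi_1(d+1)$. When $c-1$ is raised to $c$, \eqref{Vc} and~\eqref{Vd} show that its left side changes by
\[
2\left(\frac1c-\frac1s\right)(H_s-H_d)-\frac2s\left(H_{s-1}-H_{c-1}\right).
\]
By the product rule for differences, its right side changes by the same amount.
\end{proof}

\end{document}
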